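# When Is Mutual Information Finite in Residual Dropout Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Information plane analysis needs the mutual information (MI) between input and representation to be finite. Continuous dropout is known to guarantee this behind a dropout layer that the whole signal must pass. We determine how far the guarantee extends when skip connections bypass the noise. For ReLU networks with arbitrary acyclic connectivity, under moment and density conditions on input and noise, we give a necessary and sufficient rank condition for finite MI. We also give the exact rate at which the binned MI diverges when the condition fails.

For one residual block with dropout on its hidden units, generic or tied weights, and a convex input domain, MI is finite exactly when the block's ReLU layer is *injective*. Deciding finiteness is coNP-complete already for tied weights. With Gaussian weights, zero biases, Gaussian dropout, and an input density that is positive near the origin, the MI of a wide block turns finite at the injectivity threshold $\alpha_*$, numerically about $6.7$ hidden units per input dimension. At the customary ratio $4$ it is infinite with high probability. In the same setting, a total ratio of $13.3$ suffices at every depth, while many blocks of equal width need a ratio of almost $\alpha_*+2$. If Gaussian dropout precedes the ReLU layers instead, blocks no wider than the input give infinite MI at every depth, for almost all weights.

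## 1 Introduction

An information plane (IP) analysis follows the MI between a hidden representation $Z$ and both the input $X$ and the target during training (Shwartz-Ziv & Tishby, 2017). In deterministic networks with continuous inputs, $I(X;Z)$ is typically infinite (Amjad & Geiger, 2020), so a plotted value describes the estimator more than the network. Adilova, Geiger & Fischer (2023) found a remedy in a common regularizer. Although binary dropout leaves MI infinite, dropout with continuous noise makes it finite under mild conditions.

Their theorem concerns the output of a dropout layer. It reaches later layers through the data processing inequality, and they point out that this step is meant for networks without residual connections. Yet dropout often sits inside a residual branch, either between its layers (Zagoruyko & Komodakis, 2016) or at its end (Vaswani et al., 2017). Every block then injects noise, but one path from input to output meets no dropout. This raises two questions: i) Exactly when does such noise keep MI finite? ii) Does it do so in networks of ordinary width?

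We answer the first question with a rank condition that holds for any connectivity. For a single ReLU block it takes an unexpected form: the noisy block retains only finitely much information about its input precisely when its noiseless hidden layer loses none. This equivalence lets us address the second question at random initialization. The answer depends on the activation function and on the position of the noise (Table 1), but not on the noise variance.

| Activation, position of dropout | $I(X;Z)=\infty$ | $I(X;Z)<\infty$ |
|---|---|---|
| GELU, SiLU or tanh, hidden units, any depth | $M<n$ | $M\ge n$ |
| ReLU, branch output, any depth | $\alpha<2$ | $\alpha>2$ |
| ReLU, hidden units, one block | $\alpha<\alpha_*$ | $\alpha>\alpha_*$ |
| ReLU, hidden units, any depth | $\alpha<\alpha_*$ | $\alpha\ge13.3$ |
| ReLU, hidden units, $L$ equal blocks, $L$ fixed | $\alpha<\frac{\alpha_*+2}{1+\alpha_*/(2L)}$ | $\alpha\ge13.3$ |
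| ReLU, branch input, $L$ blocks of width $\beta n$ | $\beta<2$, $L\le e^{c(\beta)n}$ | $\beta>2$, $L\ge L_0(\beta)$ |

*Table 1: Fully connected residual networks with input dimension $n$ and $M\sim\alpha n$ hidden units in total, under the Gaussian initialization of Section 4. Each entry holds with probability tending to one as $n\to\infty$. The constant satisfies $4.1\le\alpha_*<7$.*

## 2 Finiteness of Mutual Information in Neural Networks

Throughout, $H$ is Shannon entropy, $h$ is differential entropy, and logarithms are natural. The element-wise product is $\circ$, and $[Z]_\varepsilon=\lfloor Z/\varepsilon\rfloor$ is $Z$ binned with bin size $\varepsilon$. A random vector $U$ is *regular* if all its moments are finite and it has a density $q$ with $\mathbb E\log^+q(U)<\infty$. Its differential entropy is then finite. Non-degenerate Gaussians are regular, and so are vectors with bounded density and bounded support.

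Goldfeld et al. (2019) obtained finite MI by adding Gaussian noise to the activations. Adilova et al. (2023, Th. 3.3 and Prop. 3.5) proved finiteness for $Z=f(X)\circ D$, where $f$ is a ReLU network and $X$ has bounded density and support. Adilova, Petzka, Fischer & Geiger (2026, Th. 1) extended this to analytic activations, and describe the outcome as finiteness for any network with continuous dropout. Both theorems concern representations that depend on $X$ only through the output of one dropout layer. Our results are consistent with them and show that this restriction cannot be removed. We borrow from the 2023 proof the idea of conditioning on the set of non-zero units. Measuring a divergent quantity by its coefficient of $\log(1/\varepsilon)$ goes back to Rényi (1959).

A separate line of work, begun by Puthawala et al. (2022), asks when a layer $x\mapsto\mathrm{ReLU}(Wx+b)$ is injective. We use one classical fact and two results from that line.

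**(F1)** (Wendel, 1962; Cover, 1965). Let $p(m,d)=2^{1-m}\sum_{j<d}\binom{m-1}{j}$. Any $m$ non-zero linear forms on $\mathbb R^d$ attain at most $2^mp(m,d)$ vectors of strict signs. Independent standard Gaussian forms attain any given sign vector with probability $p(m,d)$. As $d\to\infty$, this probability tends exponentially fast to $1$ if $\lim m/d<2$, and to $0$ if $\lim m/d>2$.

**(F2)** (Froese, Grillo & Skutella, 2024). Deciding whether $x\mapsto\mathrm{ReLU}(Wx)$ is injective, given a rational matrix $W$, is coNP-complete.

**(F3)** (Xie, 2026). There is a constant $\alpha_*<7$ with the following property. If $W$ is an $m\times d$ standard Gaussian matrix, $d\to\infty$, and $m/d\to\alpha$, then the probability that $x\mapsto\mathrm{ReLU}(Wx)$ is injective tends to $0$ for $\alpha<\alpha_*$ and to $1$ for $\alpha>\alpha_*$.

The value $\alpha_*\approx6.698$, predicted by Maillard et al. (2023), is numerical, and no proof below uses it. We are not aware of an earlier link between injectivity of a layer and finiteness of MI under dropout.

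## 3 Mutual Information in Dropout Networks with Skip Connections

We first give the general criterion and then apply it to residual networks.

### 3.1 Arbitrary Connectivity

Number the units that carry dropout $1,\dots,N$ in the order of computation, and let $C_i$ be the output of unit $i$ after dropout. We consider networks of the form

$$C_i=D_i\,\phi_i\big(g_i(X,C_1,\dots,C_{i-1})\big),\qquad Z=F(X,C_1,\dots,C_N).\tag{1}$$

The maps $g_i$ and $F$ are *piecewise affine*, that is, affine on each set of a finite Borel partition. They stand for the parts of the network without dropout, which may contain linear maps, ReLUs, max pooling, and skip connections. We make three standing assumptions.

* The input $X\in\mathbb R^n$ is regular.
* Each $D_i$ has finite moments of all orders. Given $U_{i-1}=(X,C_1,\dots,C_{i-1})$, it has a density that is bounded by a polynomial in $\|U_{i-1}\|$.
* Each $\phi_i$ is Borel, grows at most polynomially, and satisfies $\int_{\{\phi_i\ne0\}}|\phi_i(t)|^{-s}e^{-t^2}\mathrm dt<\infty$ for some $s>0$.

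The second assumption covers Gaussian dropout, where the $D_i\sim\mathcal N(1,\sigma^2)$ with $\sigma>0$ are independent of each other and of $X$ (Srivastava et al., 2014). It also covers information dropout (Achille & Soatto, 2018) with variance bounded above and away from zero. The third holds with $s=1/2$ for the identity, ReLU, leaky ReLU, tanh, sigmoid, softplus, SiLU, and GELU. Each of these satisfies $|\phi(t)|\ge c\min(|t|,1)e^{-t^2}$ for some $c>0$ wherever it is non-zero.

The *active set* is $S=\{i:C_i\ne0\}$. The *pattern* $\Pi$ consists of $S$ and the piece of $F$ that contains $(X,C)$, so it takes finitely many values. On the event $\Pi=\pi$ we have

$$Z=B_\pi X+G_\pi C_S+z_\pi$$

for fixed matrices $B_\pi,G_\pi$ and a fixed vector $z_\pi$. The matrix $B_\pi$ collects the paths that avoid dropout.

**Theorem 3.1.** *For the network (1) under the standing assumptions, let*

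$$\Delta=\mathbb E\big[\operatorname{rank}(B_\Pi\ \ G_\Pi)-\operatorname{rank}G_\Pi\big].$$

*Then $I(X;[Z]_\varepsilon)=\Delta\log(1/\varepsilon)+O(1)$ as $\varepsilon\to0$. Moreover, $I(X;Z)<\infty$ if and only if $\Delta=0$, that is, if and only if $\operatorname{range}B_\pi\subseteq\operatorname{range}G_\pi$ for every pattern of positive probability.*

The proof (Appendix A.1) works with the variables $(X,C)$ in place of $(X,D)$. The representation is piecewise affine in these variables, however many noisy layers are composed. The main step is to show that their entropy stays finite on every pattern.

If every path from $X$ to $Z$ meets a dropout unit, then $B_\pi=0$ and MI is finite for all weights. This is the situation studied by Adilova et al. (2023).

### 3.2 Dropout on the Hidden Units of Residual Blocks

Let $Z^{(0)}=X$, $Z=Z^{(L)}$, and

$$Z^{(\ell)}=Z^{(\ell-1)}+V_\ell\Big(D^{(\ell)}\circ\phi\big(W_\ell Z^{(\ell-1)}+b^{(\ell)}\big)\Big).\tag{2}$$

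Block $\ell$ has $m_\ell$ hidden units, and $M=\sum_\ell m_\ell$. Unit $i$ has incoming weights $w_i\in\mathbb R^n$, bias $b_i$, and outgoing weights $v_i\in\mathbb R^n$. We assume $w_i\neq0$ throughout and write $V=(V_1\ \cdots\ V_L)$. Vectors in $\mathbb R^n$ are in *general position* if any $n$ or fewer of them are linearly independent.

**Theorem 3.2.** *For the network (2) under the standing assumptions,*

$$\Delta=n-\mathbb E\dim\operatorname{span}\{v_i:i\in S\}.$$

*In particular, the following hold.*

*(a) If the zeros of $\phi$ form a Lebesgue null set, then $I(X;Z)<\infty$ if and only if $\operatorname{rank}V=n$.*

*(b) Let $L=1$ and $\phi=\mathrm{ReLU}$. Let the density of $X$ be positive on an open convex set $\mathcal X$ and zero elsewhere. Suppose that $V=W^\top$, or that both the $w_i$ and the $v_i$ are in general position. Then*

$$I(X;Z)<\infty\iff x\mapsto\mathrm{ReLU}(Wx+b)\text{ is injective on }\mathcal X.$$

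The proof is in Appendix A.2. The reason for (b) is that an inactive unit neither records the input nor emits noise. Injectivity needs active units that read all $n$ directions, and finite MI needs active units that write noise into all $n$ directions.

**Example 3.3.** Let $X$ be uniform on $(-1,1)$, and use Gaussian dropout. For $Z=X+D_1\mathrm{ReLU}(X)$, negative inputs pass unchanged and $\Delta=1/2$. Subtracting $D_2\mathrm{ReLU}(-X)$ makes the hidden layer injective and the MI finite.

Without biases, injectivity on $(-1,1)^n$ is the same as injectivity on $\mathbb R^n$, by homogeneity. Zero rows of $W$ affect neither injectivity nor $Z$. Theorem 3.2(b) and (F2) therefore give the following.

**Corollary 3.4.** *Let $X$ be uniform on $(-1,1)^n$, let $D$ be Gaussian dropout noise, and let $Z=X+W^\top(D\circ\mathrm{ReLU}(WX))$. Deciding whether $I(X;Z)<\infty$, given a rational matrix $W$, is coNP-complete.*

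### 3.3 Dropout on the Input or Output of the Branch

The noise can also be placed at either end of the branch:

$$Z^{(\ell)}=Z^{(\ell-1)}+V_\ell\,\mathrm{ReLU}\big(W_\ell(D^{(\ell)}\circ Z^{(\ell-1)})+b^{(\ell)}\big),\tag{3}$$

$$Z^{(\ell)}=Z^{(\ell-1)}+D^{(\ell)}\circ\Big(V_\ell\,\mathrm{ReLU}\big(W_\ell Z^{(\ell-1)}+b^{(\ell)}\big)\Big).\tag{4}$$

A *cell* of a ReLU layer is a non-empty subset of $\mathbb R^n$ obtained by prescribing a strict sign for every pre-activation. Its *rank* is the dimension of the span of the $w_i$ with positive pre-activation. Let $\kappa_\ell$ be the smallest rank of a cell of the layer $(W_\ell,b^{(\ell)})$.

**Theorem 3.5.** *Let $X$ be regular, use Gaussian dropout, and fix all $W_\ell$ and $b^{(\ell)}$.*

*(a) In the network (3), if $\sum_\ell\kappa_\ell<n$, then $I(X;Z)=\infty$ for every $V$. Otherwise $I(X;Z)<\infty$ for almost every $V$.*

*(b) In the network (4), for almost every $V$, we have $I(X;Z)=\infty$ if and only if $\mathbb P(w_i^\top X+b_i<0\text{ for all }i\le M)>0$.*

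The proof is in Appendix A.3. Part (a) gives networks in which no amount of depth helps.

**Example 3.6.** In (3), let each $W_\ell$ have linearly independent rows. This holds for almost all weights if $m_\ell\le n$. Each layer then has a cell on which all its units are inactive, so $\kappa_\ell=0$. Hence $I(X;Z)=\infty$ for every depth, every dropout variance, all biases, and every regular input, although each block applies dropout to all $n$ coordinates.

## 4 Finiteness of MI at Initialization

In this section the biases are zero and the dropout is Gaussian. All weights are independent centered Gaussians, with a common positive variance within each matrix. The input is regular, and its density is positive on a neighborhood of the origin. MI is evaluated for fixed weights. *With high probability* (w.h.p.) means with probability tending to one over the weights as $n\to\infty$.

For GELU, SiLU, or tanh, Theorem 3.2(a) shows that the network (2) almost surely has finite MI exactly when $M\ge n$. ReLU needs several times as many units.

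**Theorem 4.1.** *In this setting, consider the network (2) with $\phi=\mathrm{ReLU}$ and $M/n\to\alpha$.*

*(a) If $\alpha<\alpha_*$, then $I(X;Z)=\infty$ w.h.p., for any number and widths of blocks.*

*(b) If $L=1$ and $\alpha>\alpha_*$, then $I(X;Z)<\infty$ w.h.p.*

*(c) If $\alpha\ge13.3$, then $I(X;Z)<\infty$ w.h.p., for any number and widths of blocks.*

*(d) If $L$ is fixed, the blocks have equal width, and*

$$\alpha<\frac{\alpha_*+2}{1+\alpha_*/(2L)},$$

*then $I(X;Z)=\infty$ w.h.p.*

The proof is in Appendix A.4. Since $\alpha_*<7$, the bound in (d) exceeds $\alpha_*$ for all $L\ge13$. Spreading the same units over many blocks can thus turn finite MI into infinite MI. The cause is the noise itself: the noise of one block can move the representation to a region where the next block has few active units. Part (c) shows that this effect costs at most a constant factor in total width.

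The lower bound $\alpha_*\ge3.3$ recorded by Maillard et al. (2023, Th. 1.3) does not reach the expansion ratio $4$ that is customary in transformer feed-forward blocks. Appendix A.5 supplies a bound that does.

**Proposition 4.2.** *The injectivity threshold satisfies $\alpha_*\ge4.1$.*

With blocks of width $4n$, therefore, MI is w.h.p. infinite after the first block and finite after the fourth. The proofs of these two statements do not depend on (F3).

The average rate of divergence can be computed exactly. Each $W_\ell$ is independent of the input of its block, which is almost surely non-zero. Averaged over the weights, $|S|$ is therefore binomial with parameters $M$ and $1/2$, and Theorem 3.2 gives

$$\mathbb E_{\text{weights}}\,\Delta=\mathbb E\big(n-\mathrm{Bin}(M,\tfrac12)\big)_+\tag{5}$$

at every depth. This is of order $n$ for $\alpha<2$ and exponentially small for $\alpha>2$. For $2<\alpha<\alpha_*$, the binned MI thus diverges w.h.p., but with an exponentially small coefficient.

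For the other two positions of the noise, the threshold is $2$. It applies to the total width in one case and to the width of each block in the other.

**Theorem 4.3.** *Consider the setting of this section.*

*(a) The network (4) has infinite MI with probability exactly $p(M,n)$, for any number and widths of blocks.*

*(b) Let the network (3) have $L$ blocks of width $m$, with $m/n\to\beta$. If $\beta<2$, there is $c(\beta)>0$ such that $I(X;Z)=\infty$ w.h.p. whenever $L\le e^{c(\beta)n}$. If $\beta>2$, there is $L_0(\beta)$ such that $I(X;Z)<\infty$ w.h.p. whenever $L\ge L_0(\beta)$.*

The proof is in Appendix A.6.

## 5 Discussion

Continuous dropout in every block does not by itself make an IP analysis well posed. Under our assumptions, MI is finite exactly when, on every pattern, the noise reaches all directions in which the input arrives without dropout. Two simple designs ensure this. One is a dropout layer on the whole residual stream. The other is hidden-unit dropout with an activation that is almost nowhere zero and outgoing weights of full rank. With ReLU, finiteness can be coNP-hard to check, and it can fail on events too rare to appear in a sample.

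Several points remain open. For deep ReLU networks with hidden-unit dropout, we locate the required total width only within a constant factor. In particular, we do not decide whether two or three blocks of width $4n$ suffice. The criteria of Section 3 apply to trained weights, but the thresholds of Section 4 concern initialization only. Attention layers and noise shared between units are outside the model (1). Finally, (5) suggests studying MI conditioned on the patterns that satisfy the rank condition, as a finite substitute in IPs of residual networks.

## A Appendix

### A.1 Proof of Theorem 3.1

For an activation $\phi$, put $\psi_\phi(t)=\log^+(1/|\phi(t)|)$ if $\phi(t)\ne0$, and $\psi_\phi(t)=0$ otherwise.

**Lemma A.1.** *Let $U$ be regular.*

*(a) Every image of $U$ under a surjective affine map is regular.*

*(b) If $U$ is scalar and $\phi$ satisfies the third standing assumption, then $\mathbb E\,\psi_\phi(U)<\infty$.*

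*Proof.* (a) For a vector with finite moments, regularity is equivalent to finite Kullback–Leibler divergence from one, and then from every, non-degenerate Gaussian. A surjective affine map preserves finite moments and non-degenerate Gaussians, and it cannot increase the divergence.

(b) Let $q$ be the density of $U$. Young's inequality $qu\le q\log q-q+e^u$, with $u=s\psi_\phi(t)-t^2$, gives

$$s\,q\,\psi_\phi\le q\,t^2+q\log^+q+e^{s\psi_\phi-t^2}.$$

The first two terms on the right are integrable by regularity. So is the third, because $e^{s\psi_\phi}\le1+|\phi|^{-s}\mathbf 1_{\{\phi\ne0\}}$. ∎

**Lemma A.2.** *Let $0\le i\le N$ and $J\subseteq\{1,\dots,i\}$. Let $E$ be an event of positive probability on which $\{j\le i:C_j\ne0\}=J$. Conditioned on $E$, the vector $(X,C_J)$ is regular.*

*Proof.* Let $\nu$ be the sum of Lebesgue measure on $\mathbb R$ and a unit mass at $0$. We prove by induction on $i$ that $U_i=(X,C_1,\dots,C_i)$ has finite moments and a density $q_i$ with respect to $\mathrm{Leb}^n\otimes\nu^{\otimes i}$ such that $\mathbb E\log^+q_i(U_i)<\infty$.

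This assertion implies the lemma for the same $i$. Indeed, on the set where exactly the coordinates $c_J$ are non-zero, the reference measure is Lebesgue measure in $(x,c_J)$. The conditional density given $E$ is at most $q_i/\mathbb P(E)$ there, and conditioning on $E$ preserves finite moments.

The case $i=0$ is the assumption on $X$. For the induction step, let $T=g_i(U_{i-1})$ and $A=\phi_i(T)$. Since $g_i$ grows at most linearly, $A$ has finite moments. By the Cauchy–Schwarz inequality, so does $C_i=D_iA$.

Let $r_i(\cdot\mid U_{i-1})$ be the conditional density of $D_i$. Given $U_{i-1}$, the $\nu$-density of $C_i$ at $c$ is $\mathbf 1_{\{c=0\}}$ if $A=0$, and $\mathbf 1_{\{c\ne0\}}\,r_i(c/A\mid U_{i-1})/|A|$ otherwise. Multiplying it by $q_{i-1}$ gives $q_i$, and

$$\log^+q_i(U_i)\le\log^+q_{i-1}(U_{i-1})+\log^+r_i(D_i\mid U_{i-1})+\psi_{\phi_i}(T).$$

The first term is integrable by induction, and the second by the polynomial bound on $r_i$.

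For the third, split the probability space into finitely many events according to the piece of $g_i$ and the set $J'=\{j<i:C_j\ne0\}$. On each such event of positive probability, $T$ is an affine function of $(X,C_{J'})$, which is conditionally regular by induction. If this function is constant, then $\psi_{\phi_i}(T)$ is a finite constant. Otherwise Lemma A.1 shows that $\psi_{\phi_i}(T)$ is conditionally integrable. ∎

The same splitting gives a fact that we use repeatedly:

$(\star)$ A scalar piecewise affine function of $(X,C)$ whose coefficient vector of $X$ is non-zero on every piece has a Lebesgue density.

**Lemma A.3.** *Let $(U,Y)$ be regular, where $U$ or $Y$ may be absent, and let $Z=BU+GY+z$. For $0<\varepsilon\le1$,*

$$H([Z]_\varepsilon\mid U)=\operatorname{rank}(G)\log(1/\varepsilon)+O(1).$$

*Proof.* Let $r=\operatorname{rank}G$. If $r=0$, then $Z$ is a function of $U$ and the claim holds. Otherwise choose $r$ independent rows of $G$, and let $T$ consist of the corresponding coordinates of $Z$.

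For a fixed matrix $\Lambda$, the difference $Z-\Lambda T$ is a function of $U$. Given $U$ and $[T]_\varepsilon$, the vector $Z$ therefore lies in a set of diameter at most $\|\Lambda\|\sqrt r\,\varepsilon$, which meets $O(1)$ bins. Since $[T]_\varepsilon$ is part of $[Z]_\varepsilon$, we get

$$H([Z]_\varepsilon\mid U)=H([T]_\varepsilon\mid U)+O(1).$$

By Lemma A.1(a), both $(U,T)$ and $U$ are regular, so $h(T\mid U)$ is finite. Let $T'$ be uniform on the bin that contains $T$. The uniform distribution maximizes entropy on each bin, so

$$h(T\mid U)\le H([T]_\varepsilon\mid U)+r\log\varepsilon\le H([T]_\varepsilon)+r\log\varepsilon=h(T').$$

Finally, $\|T'\|\le\|T\|+\sqrt r$. The Gaussian maximum entropy bound therefore bounds $h(T')$ from above, uniformly in $\varepsilon$. ∎

*Proof of the theorem.* Expanding $I(X;[Z]_\varepsilon,\Pi)$ by the chain rule in both orders shows that

$$\big|I(X;[Z]_\varepsilon)-I(X;[Z]_\varepsilon\mid\Pi)\big|\le H(\Pi)<\infty.$$

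Fix a pattern $\pi$ of positive probability. Given $\Pi=\pi$, the vector $(X,C_S)$ is regular by Lemma A.2. Apply Lemma A.3 first with $U$ absent and $Y=(X,C_S)$, and then with $U=X$ and $Y=C_S$. Subtracting the results gives

$$I(X;[Z]_\varepsilon\mid\Pi=\pi)=\big(\operatorname{rank}(B_\pi\ \ G_\pi)-\operatorname{rank}G_\pi\big)\log(1/\varepsilon)+O(1).$$

Averaging over the finitely many patterns proves the expansion.

The dyadic partitions are nested and generate the Borel sets, so $I(X;[Z]_{2^{-k}})$ increases to $I(X;Z)$ (Pinsker, 1964). This limit is finite exactly when $\Delta=0$. ∎

### A.2 Proof of Theorem 3.2

For $\mathcal X=\mathbb R^n$, the next criterion is due to Puthawala et al. (2022). We include a proof for convex domains.

**Lemma A.4.** *A ReLU layer with non-zero rows is injective on an open convex set $\mathcal X$ if and only if every cell that meets $\mathcal X$ has rank $n$.*

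*Proof.* On a cell of rank less than $n$, the layer is affine with a non-trivial kernel. It is thus not injective on any non-empty open subset of that cell.

Conversely, let $x\ne y$ in $\mathcal X$ have the same image. If $w_i^\top(x-y)\ne0$, the pre-activations of unit $i$ at $x$ and $y$ differ but have the same positive part. Both are therefore non-positive, and the pre-activation at the midpoint is negative. Near the midpoint, every active unit consequently has $w_i\perp x-y$. The cells are dense, so some cell meeting $\mathcal X$ has rank less than $n$. ∎

*Proof of the theorem.* Write $i\prec j$ if unit $i$ belongs to an earlier block than unit $j$. The network (2) has the form (1), with

$$g_j=w_j^\top\Big(X+\sum_{i\prec j}C_iv_i\Big)+b_j,\qquad Z=X+\sum_{i\le M}C_iv_i.$$

So $B_\pi$ is the identity, and the columns of $G_\pi$ are the $v_i$ with $i\in S$. Theorem 3.1 gives the formula for $\Delta$.

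(a) By $(\star)$, every $g_j$ has a density. Hence all units are active almost surely.

(b) Almost surely, $S$ is the set of active units of the cell containing $X$. A cell has positive probability exactly when it meets $\mathcal X$. Under either hypothesis on the weights, $\{v_i\}_{i\in S}$ and $\{w_i\}_{i\in S}$ span spaces of equal dimension. Lemma A.4 completes the proof. ∎

### A.3 Proof of Theorem 3.5

Both networks have the form (1) with every $\phi_i$ the identity. In both, $B_\pi$ is the identity.

(a) Put $C^{(\ell)}=D^{(\ell)}\circ Z^{(\ell-1)}$. Then

$$Z^{(\ell)}=X+\sum_{k\le\ell}V_k\,\mathrm{ReLU}\big(W_kC^{(k)}+b^{(k)}\big).$$

By $(\star)$, all coordinates of $Z^{(\ell-1)}$ are almost surely non-zero. Given $X$ and the earlier blocks, $C^{(\ell)}$ is therefore a non-degenerate Gaussian on $\mathbb R^n$. It almost surely lies in a cell of layer $\ell$, and every choice of one cell per layer has positive probability.

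Fix such a choice, and let $P_\ell$ be the coordinate projection onto the active units of layer $\ell$. The range of $G_\pi$ is the image under $V$ of

$$\bigoplus_\ell\operatorname{range}(P_\ell W_\ell)\subseteq\mathbb R^M.$$

The dimension $r$ of this subspace is the sum of the ranks of the chosen cells. Hence $\operatorname{rank}G_\pi\le\min(n,r)$, with equality for almost every $V$. There are finitely many choices, and the smallest $r$ is $\sum_\ell\kappa_\ell$. Theorem 3.1 gives the claim.

(b) Now let $C^{(\ell)}$ be the output of branch $\ell$ after dropout, so that $Z=X+\sum_\ell C^{(\ell)}$. If all $w_i^\top X+b_i$ are negative, every branch vanishes, by induction on $\ell$. If this event has positive probability, then $\Delta>0$.

Otherwise, almost surely some $w_i^\top X+b_i$ is positive. Let $\ell$ be the first block with such a unit, and let $J\ne\emptyset$ be the set of these units in that block. Then $Z^{(\ell-1)}=X$, and the branch output before dropout is

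$$\sum_{i\in J}v_i\,(w_i^\top X+b_i).$$

For almost every $V$, all rows of $\sum_{i\in J}v_iw_i^\top$ are non-zero, simultaneously for all non-empty $J$. Since $X$ has a density, all $n$ coordinates of $C^{(\ell)}$ are then almost surely non-zero. Thus $G_\Pi$ contains an identity block, and $\Delta=0$. ∎

### A.4 Proof of Theorem 4.1

Almost surely, both the $w_i$ and the $v_i$ are in general position. For $J\subseteq\{1,\dots,M\}$, define $M$ linear forms on $\mathbb R^n\times\mathbb R^J$ by

$$\lambda^J_j(x,c)=w_j^\top\Big(x+\sum_{i\in J,\ i\prec j}c_iv_i\Big).$$

Call $J$ *feasible* if some $(x,c)$ makes $\lambda_j^J$ positive for all $j\in J$ and negative for all $j\notin J$.

**Lemma A.5.** *For weights in general position, $I(X;Z)=\infty$ if and only if some $J$ with $|J|<n$ is feasible.*

*Proof.* By Theorem 3.2, it suffices to show that $J$ is feasible exactly when $\mathbb P(S=J)>0$.

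By $(\star)$, the pre-activations are almost surely non-zero. So if $\mathbb P(S=J)>0$, almost every value of $(X,C_J)$ on this event witnesses feasibility.

Conversely, let $(x,c)$ be a witness. After scaling it by a positive number, $x$ lies in an open set on which the density of $X$ is positive. Set $d_i=c_i/\lambda_i^J(x,c)$ for $i\in J$, and $d_i=0$ otherwise. By induction over the blocks, the network with input $x$ and noise $d$ has pre-activations $\lambda_j^J(x,c)$. Their signs persist on a neighborhood of $(x,d)$. This neighborhood has positive probability, because the noise is Gaussian. ∎

**Parts (a) and (b).** Stack all $w_i$ into one $M\times n$ matrix. Up to positive row scalings, which do not affect injectivity, it is standard Gaussian. By Lemma A.4, the stacked layer fails to be injective exactly when it has a cell with fewer than $n$ active units. The active set of every cell is feasible, with $c=0$. For $L=1$ there are no other feasible sets. Both parts now follow from (F3).

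**Part (c).** We use the sign symmetry behind (F1). Fix $J$ with $|J|<n$. For $\eta\in\{\pm1\}^M$, replacing each $w_j$ by $\eta_jw_j$ preserves the law of the weights and multiplies $\lambda_j^J$ by $\eta_j$.

For fixed weights, the number of $\eta$ that make $J$ feasible equals the number of strict sign vectors attained by the forms $\lambda_j^J$. These are non-zero forms in fewer than $2n$ variables. By (F1), $J$ is feasible with probability at most $p(M,2n)$.

Let $H_b$ be the binary entropy function. For $M\ge4n$, a union bound gives

$$\mathbb P\big(I(X;Z)=\infty\big)\le p(M,2n)\sum_{k<n}\binom Mk\le2\exp\Big(-M\Big[\log2-H_b\big(\tfrac nM\big)-H_b\big(\tfrac{2n}M\big)\Big]\Big).$$

The right side tends to zero, because $H_b$ increases on $[0,1/2]$ and

$$H_b(1/13.3)+H_b(2/13.3)<0.691<\log2.$$

**Part (d).** By (a), we may assume $\alpha\ge\alpha_*$. Proposition 4.2, proved independently below, gives $\alpha_*>4$. Put $m=M/L$ and $\beta=\alpha/L$. The hypothesis is equivalent to $\beta/2+(\alpha-2)/\alpha_*<1$. In particular $\beta<2$, and we can choose $a\in(4,\alpha_*)$ with

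$$\frac\beta2+\frac{\alpha-2}{a}<1.\tag{6}$$

Let $k=\lceil m/a\rceil$. For large $n$ we have $2\le k<n$ and $2k\le m$. Let $\ell_0$ be the largest integer with $\ell_0\beta<2$, so that $1\le\ell_0<L$ and $(\ell_0+1)\beta\ge2$. We construct a feasible set block by block.

By (F1), w.h.p. some $x$ makes all pre-activations of the first $\ell_0$ blocks negative. Choose it as a function of $W_1,\dots,W_{\ell_0}$. The state entering block $\ell_0+1$ is still $x$. The number of active units of that block is thus binomial, and w.h.p. it equals $(\beta/2+o(1))n\ge k$.

Suppose that a block $\ell$ with $\ell_0<\ell<L$ has an entering state $z$ and at least $k$ active units, both chosen without looking at later blocks. Let $Q\in\mathbb R^{n\times k}$ be an orthonormal basis for the span of the outgoing weights of its first $k$ active units. Conditionally on the first $\ell$ blocks, $W_{\ell+1}Q$ is a scaled $m\times k$ standard Gaussian matrix.

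Since $m/k\to a<\alpha_*$, (F3) and Lemma A.4 show that w.h.p. this matrix has a cell with fewer than $k$ active units. The opposite cell has more than $m-k\ge k$ active units. Join the two cells by a path that avoids all pairwise intersections of the hyperplanes, which have codimension two. The number of active units changes by one at each crossing. Hence there is a $u\in\mathbb R^k$ for which $W_{\ell+1}Qu$ has exactly $k$ positive and $m-k$ negative entries.

Choose the coefficients of the active units of block $\ell$ so that $\sum_ic_iv_i=\tau Qu$. This changes no pre-activation in blocks $1,\dots,\ell$. For large $\tau$, the vector $W_{\ell+1}(z+\tau Qu)$ has the same signs as $W_{\ell+1}Qu$. Block $\ell+1$ then has exactly $k$ active units, and the construction continues.

Since $L$ is fixed, all steps succeed w.h.p. The resulting feasible set has size

$$\Big(\frac\beta2+o(1)\Big)n+(L-\ell_0-1)k\le\Big(\frac\beta2+\frac{\alpha-2}{a}+o(1)\Big)n.$$

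By (6), this is less than $n$ for large $n$, and Lemma A.5 applies. ∎

### A.5 Proof of Proposition 4.2

We show that a layer with $m=\lceil4.1n\rceil$ standard Gaussian rows is w.h.p. not injective. Put $r=\lfloor1.8n\rfloor$ and $t=m-r$, so that $t/n\to2.3$. The vector $g=-t^{-1/2}\sum_{i>r}w_i$ is standard Gaussian and independent of the first $r$ rows. Let $y$ be its Euclidean projection onto the cone $\{x:w_i^\top x\le0\text{ for all }i\le r\}$.

We first bound $\|y\|$ by a standard sign-flipping computation for random cones (cf. Cover & Efron, 1967). For $J\subseteq\{1,\dots,r\}$ with $|J|<n$, write

$$g=y_J+\sum_{i\in J}\mu_iw_i,\qquad y_J\perp w_i\ \text{ for }i\in J.$$

Let $E_J$ be the event that $\mu_i>0$ for $i\in J$ and $w_i^\top y_J<0$ for all other $i\le r$. On $E_J$, the optimality conditions for the projection give $y=y_J$, and $J$ is the set of tight constraints. The events $E_J$ are therefore disjoint.

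The $r$ numbers whose signs define $E_J$ are almost surely non-zero. Replacing $w_i$ by $-w_i$ flips the $i$-th of them and changes neither the others nor $y_J$. Hence

$$\mathbb P\big(E_J,\ \|y\|^2\ge0.09n\big)=2^{-r}\,\mathbb P\big(\chi^2_{n-|J|}\ge0.09n\big).$$

The sum over $J$ tends to $1$, because $\mathrm{Bin}(r,1/2)/n\to0.9$ in probability. So w.h.p. some $E_J$ occurs and $\|y\|^2\ge0.09n$.

On this event put $x=y/\|y\|$, so that $g^\top x=\|y\|$. The deviations of the last $t$ rows from their mean are independent of $(g,w_1,\dots,w_r)$. Conditionally on these vectors, the numbers $w_i^\top x$ for $i>r$ are therefore jointly distributed as

$$\xi_i-\bar\xi-\|y\|/\sqrt t,$$

where the $\xi_i$ are independent standard Gaussians with average $\bar\xi$.

We have $\sqrt{0.09/2.3}>0.19$ and $2.3\,\Phi(-0.19)<0.98$, where $\Phi$ is the standard normal distribution function. By the law of large numbers, w.h.p. fewer than $0.98n$ of these $t$ numbers are non-negative.

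Finally, the rows $w_i$ with $i\in J$ are linearly independent. A small perturbation of $x$ thus makes their pre-activations negative and keeps all negative pre-activations negative. Near the perturbed point, fewer than $n$ units are active. By Lemma A.4, the layer is not injective. ∎

### A.6 Proof of Theorem 4.3

(a) The set $\{x:w_i^\top x<0\text{ for all }i\le M\}$ is an open cone. It has positive probability under $X$ exactly when it is non-empty, which by (F1) happens with probability $p(M,n)$. Since $V$ has a density and is independent of the $w_i$, Theorem 3.5(b) applies almost surely.

(b) Let $\beta<2$. By (F1), there is $c>0$ such that, for large $n$,

$$\mathbb P(\kappa_\ell\ne0)=1-p(m,n)\le e^{-2cn}.$$

For $L\le e^{cn}$, all $\kappa_\ell$ thus vanish w.h.p., and Theorem 3.5(a) gives infinite MI.

Let $\beta>2$. Choose $\delta\in(0,1)$ with $H_b(\delta/\beta)+H_b(1/\beta)<\log2$. By general position, a cell of rank less than $\delta n$ has fewer than $\delta n$ active units. Therefore

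$$\mathbb P(\kappa_\ell<\delta n)\le p(m,n)\sum_{k<\delta n}\binom mk\le2\exp\Big(-m\Big[\log2-H_b\big(\tfrac nm\big)-H_b\big(\tfrac{\delta n}m\big)\Big]\Big)\to0.$$

With $L_0=\lceil1/\delta\rceil$, we get $\sum_{\ell\le L_0}\kappa_\ell\ge n$ w.h.p. Theorem 3.5(a) then gives finite MI for all $L\ge L_0$. ∎
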